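# From Rewards Back to Targets: The Exact Cost of Binary Feedback in the Algorithmic Search Framework

Claude

*Autonomous unpublished manuscript*

**Keywords:** Algorithmic Search Framework, satisfaction, quantization, optimal stopping

**Abstract:** In the continuous Algorithmic Search Framework, each hypothesis has a real-valued satisfaction. We ask how much an algorithm loses if it learns only whether each queried hypothesis belongs to one well-chosen target set. For any satisfaction vector placed in random order, a target set retains $4/5$ of the optimal expected per-query satisfaction. The same holds for i.i.d. satisfactions when there are at least as many hypotheses as queries. If their distribution has no atoms, the fraction rises to $\min_{a>0}(a-1+e^{-a})/(\sqrt{1+a^2}-1)\approx0.8877$. For arbitrary independent satisfactions, the corresponding fractions are $1/2$ and $1-1/e$. All four guarantees hold at every query budget, and none of the constants can be improved. In the i.i.d. case, feedback with $m$ grades has worst-case relative loss $\Theta(m^{-2})$. For general permutation-invariant priors with fixed total satisfaction, a target set can lose a logarithmic factor, and no more.

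## 1 Introduction

The Algorithmic Search Framework (ASF) treats learning as a search for an element of a target set (Montañez, 2017). Knell et al. (2024) replace that set with a continuous satisfaction vector, on the grounds that a threshold discards information which could guide the search.

How much is that information worth? Their Theorem 5.5 compares continuous and binary search, but it scores the two differently. Its bound also depends on the divergence between the two search strategies, which is left undetermined.

We hold the score fixed and vary only the feedback. One algorithm sees the exact satisfaction of each hypothesis it queries. Another sees only whether that satisfaction clears a threshold, which is fixed in advance and shared by all hypotheses. Both are scored by true expected per-query satisfaction. We determine the worst-case ratio between their optimal scores, and then consider finer feedback and more general priors. Proofs appear in the Appendix.

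## 2 Related Work

With exact feedback and i.i.d. values, our search problem is Feynman's restaurant problem. Its optimal rule uses decreasing thresholds (Christian et al., 2026).

The closest quantitative results concern *prophet inequalities over time* (Abels et al., 2023). For continuous i.i.d. values, Perez-Salazar and Verdugo (2024) show that one threshold earns a fraction $(1+e^{-2})/2\approx0.567$ of $\sum_t\mathbb E\max(X_1,\dots,X_t)$, which is sharp for that benchmark. Their benchmark dominates ours, so their theorem gives $0.567$ for our question. This is the best earlier bound we know of. Theorem 5.2 replaces it with the exact constant.

If the query budget tends to infinity on a fixed search space, exploration becomes free. Our constants $1/2$ and $1-1/e$ then reduce to those of classical single-threshold prophet inequalities (Hill and Kertz, 1982; Samuel-Cahn, 1984; Ehsani et al., 2018). The new content of Theorem 5.3 is that one common threshold achieves them at every finite budget, against an algorithm that adaptively chooses what to explore.

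We borrow several ideas. Splitting a reward into a threshold and an excess is standard in prophet inequalities, as are examples that combine a rare large value with a common moderate one. Ordering alternatives by reward per unit of time follows work on Bayesian bandits (Guha and Munagala, 2013), and our rounding uses the correlation gap argument of Yan (2011). Losses of order $m^{-2}$ also occur in auctions with $m$ messages (Blumrosen et al., 2007). Work on bandits with one-bit feedback, such as Lau and Scarlett (2025), concerns sample complexity and allows the threshold to change.

## 3 The Algorithmic Search Framework (ASF)

### 3.1 The Search Problem

A problem consists of a search space $\Omega=\{1,\dots,n\}$, a satisfaction vector $S$, and an external information resource $F$. We draw $S$ from a known prior on bounded, nonnegative vectors. A threshold $g$ defines the target set $T_g=\{i:S_i\ge g\}$. We write $\tau_k$ for the set of nonnegative vectors with total $k$.

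### 3.2 The Search Algorithm

An algorithm $\mathcal A$ makes $N$ adaptive queries $\omega_1,\dots,\omega_N$ and observes $F(\omega_t)$ after each. It may randomize and repeat queries. Its expected per-query satisfaction, averaged over the prior, is
$$q(\mathcal A)=\frac1N\,\mathbb E\sum_{t=1}^N S_{\omega_t}.$$

## 4 Graded Feedback

### 4.1 Definitions

**Definition 4.1 (Exact and Graded Feedback).** Let $q^*$ be the optimal score when $F(i)=S_i$. Let $q_m$ be the supremum of scores when $[0,\infty)$ is partitioned in advance into at most $m$ intervals, called *grades*, and $F(i)$ reports the grade of $S_i$. Thus $q_2$ is the value of the best target set.

**Definition 4.2 (Priors).** A prior is:

- *shuffled* if $S$ is a uniformly random permutation of a fixed vector;
- *independent* if the $S_i$ are independent;
- *i.i.d.* if the $S_i$ are independent and identically distributed, **and $n\ge N$**;
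- *atomless* if every $S_i$ has a continuous distribution function.

**Definition 4.3 (Satisficer).** The algorithm $\mathcal A_g$ queries new hypotheses in random order until one lies in $T_g$, and then repeats that hypothesis. If it exhausts $\Omega$ without success, it continues arbitrarily.

## 5 Results

### 5.1 Targets Retain Four Fifths

**Theorem 5.1.** *For every shuffled or i.i.d. prior and every $g\le\frac45q^*$, we have $q(\mathcal A_g)\ge g$. In particular,*
$$q_2\ge\tfrac45\,q^*.$$
*The constant is best possible for both classes.*

Exact feedback therefore improves on the best target set by at most 25%. The theorem also says how to choose the target: set the threshold at four fifths of the optimal score.

### 5.2 Satisfaction Without Ties

**Theorem 5.2.** *For every atomless i.i.d. prior, some satisficer earns at least $\rho\,q^*$, where*
$$\rho=\min_{a>0}\frac{a-1+e^{-a}}{\sqrt{1+a^2}-1}\approx0.8877.$$
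*The infimum of $q_2/q^*$ over these problems equals $\rho$.*

Without ties, the target can be given any desired probability, and this removes nearly half of the worst-case loss. Neither the satisficer nor the exact-feedback algorithm in our extremal example returns to an abandoned hypothesis. Hence $\rho$ is also the exact worst-case ratio between one threshold and the optimal online policy in the model of Abels et al. (2023), for atomless values.

### 5.3 Unequal Hypotheses

**Theorem 5.3.** *For every independent prior and all $n$ and $N$, we have $q_2\ge\frac12q^*$. If the prior is atomless, then $q_2\ge(1-1/e)\,q^*$. Both constants are best possible.*

Here hypotheses may have very different scales, and exact feedback can change the order in which they are explored. One common threshold still retains a constant fraction.

### 5.4 Finer Quantization

**Theorem 5.4.** *For every i.i.d. prior and $m\ge2$,*
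$$q_m\ge(1-200/m^2)\,q^*.$$
*For uniform satisfactions on $[0,1]$ and $N=3$, we have $q_m\le(1-c/m^2)\,q^*$ with an absolute constant $c>0$.*

Thus $O(\varepsilon^{-1/2})$ grades retain a fraction $1-\varepsilon$, regardless of the budget or the range of satisfactions. The exponent is exact, but we have not optimized the constants.

### 5.5 Unknown Satisfaction Values

**Theorem 5.5.** *For every permutation-invariant prior on $\tau_k$,*
$$q_2\ge\frac{q^*}{1+\frac54\ln N}.$$
*For infinitely many $N$, some such prior has $q_2\le20\,q^*/\log_2N$.*

A shuffled prior hides only where the values are. A general symmetric prior also hides what the values are, and then the advantage of exact feedback can be unbounded.

## 6 Example

### 6.1 Setup

Fix $A,B>0$ and a large integer $L$. Let the satisfactions be independent copies of
$$X=\begin{cases}AL&\text{with probability }L^{-2},\\ B&\text{with probability }L^{-1/2},\\ 0&\text{otherwise.}\end{cases}$$
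In the *perturbed* version, each satisfaction also receives an independent uniform increment from $[0,1/L]$, which removes ties. Take $n=N=L\to\infty$.

### 6.2 Example Result

With exact feedback, an algorithm can look for an exceptional hypothesis for a while and then settle for a moderate one. A target set must either exclude the moderate hypotheses or confuse them with the exceptional ones. Perturbation lets it include only some of them.

**Table 1:** Limiting bounds, rounded.

| $(A,B)$ | $q^*$ at least | $q_2$ at most | Perturbed $q_2$ at most |
|---|---|---|---|
| $(2,1)$ | 1.250 | 1.000 | 1.139 |
| $(1.960,0.758)$ | 1.127 | 0.980 | 1.000 |

The unperturbed first row gives the ratio $4/5$. The perturbed second row gives $\rho$.

## 7 Conclusion

We have found the exact worst-case cost of replacing reward feedback with a target set under shuffled, i.i.d., and independent priors. We have also found its order of growth under symmetric priors on $\tau_k$.

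Two questions remain open. We have not determined whether $\rho$ also applies to every shuffled vector with distinct entries, or whether the rate $m^{-2}$ extends to all independent priors.

## APPENDIX

Write $R_t=N-t+1$, and call a query in $T_g$ a *hit*. Sharpness in Theorems 5.1–5.3 is proved with the example at the end.

An optimal exact-feedback algorithm exists by backward induction. Repeats reveal nothing, so we may postpone them. The algorithm then observes new values $X_1,\dots,X_\sigma$, for a stopping time $\sigma\ge1$, and repeats the best. Its total is
$$\sum_{t\le\sigma}X_t+(N-\sigma)\max_{t\le\sigma}X_t\ \le\ \sum_{t\le\sigma}\big[X_t+(N-t)(X_t-g)_+\big]+(N-\sigma)g \tag{1}$$
for every real $g$.

For an independent prior, put
$$p_i=\Pr(S_i\ge g),\qquad h_i=\mathbb E(S_i-g)_+,\qquad d_i=\mathbb E(g-S_i)_+.$$
Let $x_{it}$ be the probability that the $t$-th new query is $i$. This event is independent of $S_i$, so (1) gives
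$$Nq^*\le Ng+\sum_{i,t}x_{it}(R_th_i-d_i). \tag{2}$$
All row and column sums of $(x_{it})$ are at most $1$. For i.i.d. priors we omit the index $i$ and write $\mu=\mathbb EX$.

### Proof of Theorem 5.1

Suppose that $0<g\le\frac45q^*$ and $q(\mathcal A_g)<g$. We derive the contradiction $q^*<\frac54g$.

*I.i.d. priors.* We have
$$N(q(\mathcal A_g)-g)=\sum_{t=1}^N(1-p)^{t-1}(R_th-d).$$
Both factors are nonincreasing in $t$. By Chebyshev's sum inequality,
$$(N+1)h\ge2d\quad\Longrightarrow\quad q(\mathcal A_g)\ge g. \tag{3}$$
Hence $h<2d/(N+1)$. Since $d\le g$, inequality (2) gives
$$N(q^*-g)\le d\sum_{R=1}^N\Big(\frac{2R}{N+1}-1\Big)_+=\frac{d\lfloor N^2/4\rfloor}{N+1}<\frac{Ng}4.$$

*Shuffled priors.* Let $\mathbf s$ be the underlying vector and $j=|T_g|$. Our assumptions force $1\le j<n$. In this case write
$$h=\sum_i(s_i-g)_+,\qquad d=\sum_i(g-s_i)_+\le(n-1)g,$$
and define
$$h_0=\frac{d\,(2n-N-1)}{(N+1)(n-1)}\ \text{ if }n>N,\qquad h_0=\frac d{N+1}\ \text{ if }n\le N.$$

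We first show that $h\ge h_0$ would imply $q(\mathcal A_g)\ge g$.

If $n\le N$, each non-target is queried with probability $1/(j+1)$. Each target is queried, on average,
$$\frac1j\Big(N+1-\frac{n+1}{j+1}\Big)\ge\frac{N+1}{j+1}$$
times. The implication follows.

If $n>N$, put $a_t=\binom{n-t}{j-1}/\binom{n-1}{j-1}$. A given target is the first hit, at step $t$, with probability $a_t/n$. A given non-target is queried at step $t$ with probability
$$\frac1n\binom{n-t}j\Big/\binom{n-1}j\le\frac{a_t}n\cdot\frac{n-t}{n-1}.$$
Thus $h\ge h_0$ gives
$$N(q(\mathcal A_g)-g)\ge\frac1n\sum_{t=1}^Na_t\Big[h_0R_t-d\,\frac{n-t}{n-1}\Big].$$
The brackets sum to zero, and they are nonincreasing because $h_0\ge d/(n-1)$. The $a_t$ are also nonincreasing, so the sum is nonnegative.

We conclude that $h<h_0$. Let $\Phi(\mathbf v)$ be the optimal expected total for a shuffled real vector $\mathbf v$, when each query also reveals which coordinate of $\mathbf v$ was found. This is a symmetric function, and a maximum of linear forms with nonnegative coefficients. It is therefore nondecreasing and Schur-convex. Since $(h,0,\dots,0,-d)$ majorizes $\mathbf s-g\mathbf 1$,
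$$N(q^*-g)\le\Phi(h_0,0,\dots,0,-d).$$

To bound the right side, we may assume that new hypotheses are queried in a fixed order. Let $a$ and $b$ be the positions of $h_0$ and $-d$. Condition on the relative order of the zero coordinates, which is independent of $(a,b)$. A deterministic algorithm then meets a nonzero entry exactly when $\min(a,b)\le t$, for some fixed $t\le\min(n,N)$. Off this event its total is zero. On this event its total is at most
$$Y=h_0(N+1-a)_+-d\,\mathbf 1\{b<a,\ b\le N\}.$$

If $n\le N$, symmetry gives $\mathbb E[Y\mid\{a,b\}]=h_0(N+1-a-b)/2$. Given $\min(a,b)$, the mean of $a+b$ is at least $(n+4)/2$. The expected total is therefore at most
$$\frac{h_0(2N-2-n)}4\le\frac{g(n-1)(2N-2-n)}{4(N+1)}<\frac{Ng}4.$$

If $n>N$, the choice of $h_0$ gives $\mathbb EY=0$. Put $r=N-t$ and $\ell=n-t-1$. The expected total is at most
$$\begin{aligned}-\mathbb E[Y;\,a,b>t]&=\frac{d\,[r\ell-r(r-1)/2]-h_0\ell\,r(r+1)/2}{n(n-1)}\\&=\frac{dr}{n(n-1)}\Big[\frac{\ell t}{N+1}+\frac{\ell}{n-1}\cdot\frac{(r+1)(N-1)}{2(N+1)}-\frac{r-1}2\Big].\end{aligned}$$
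Replacing $\ell/(n-1)$ by $1$ bounds the last bracket by $(\ell+1)t/(N+1)$. The total is thus at most $grt/(N+1)<Ng/4$. ∎

### Proof of Theorem 5.2

Assume $N\ge2$, since $N=1$ is trivial. Put $\lambda=1/\rho$. Taking $a=1$ in the definition of $\rho$ shows that $\lambda\ge e(\sqrt2-1)>12/11$.

For $p\in[0,1]$, choose $g$ with $\Pr(X\ge g)=p$ and let $G(p)=\mathbb E[X-\mu;X\ge g]$. The function $G$ is continuous, concave, and at most $\mu$. Summing over the time of the first hit gives
$$Nq(\mathcal A_g)=N\mu+G(p)w(p),\qquad w(p)=\sum_{i=0}^{N-2}(N-1-i)(1-p)^i.$$
Let $\Gamma=\max_pG(p)w(p)$, so that $0\le\Gamma\le\mu N(N-1)/2$. We must show that $Nq^*\le\lambda(N\mu+\Gamma)$.

*The function $1/w$ is convex.* For $p<1$, let $J$ take the value $i$ with probability proportional to the $i$-th term of $w(p)$. Successive ratios of these terms decrease, so $\Pr(J\ge i+j)\le\Pr(J\ge i)\Pr(J\ge j)$. Summing over $i,j\ge1$ gives $\mathbb E[J(J-1)]\le2(\mathbb EJ)^2$. This says that $ww''\le2(w')^2$, as required.

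*A separating line.* The concave function $G$ lies below the convex function $\Gamma/w$. Hence there are $A,B$ with
$$G(p)\le A+Bp\le\Gamma/w(p)\qquad(0\le p\le1).$$
In particular, $\mathbb E(X-\mu-B)_+=\max_p(G(p)-Bp)\le A$. Taking expectations in (1) with $g=\mu+B$ gives
$$N(q^*-\mu)\le\mathbb E\Big[A\sum_{t\le\sigma}(N-t)+B(N-\sigma)\Big]\le\max_{0\le r<N}(A\alpha_r+Br),$$
where $\alpha_r=\sum_{i=r}^{N-1}i$. With $p=r/\alpha_r\in[0,1]$, the $r$-th term is at most $\Gamma\alpha_r/w(p)$.

*Bounding $\alpha_r/w(p)$.* This ratio equals $1$ for $r=0$ and $r=N-1$. Otherwise $0<p\le1/2$. Set
$$M=\sqrt{N(N-1)},\qquad \kappa=\frac p{1-p/2}=\frac{2r}{M^2-r^2},\qquad a=\kappa M.$$
Then $\sqrt{1+a^2}-1=\kappa r$. With $f(x)=1-e^{-\kappa x}$, the definition of $\rho$ gives
$$\rho r\le\int_0^Mf\le\frac\kappa8+\sum_{t=1}^{N-1}f(t)\le\frac\kappa8+p\,w(p).$$
The second inequality uses $M\le N-\frac12$, the bound $f(x)\le\kappa x$ on $[0,\frac12]$, and concavity on each interval $[t-\frac12,t+\frac12]$. The third uses $1-p\le e^{-\kappa}$.

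Since $\kappa\le4p/3$ and $w(p)\ge N-1$,
$$\frac{\alpha_r}{w(p)}=\frac r{p\,w(p)}\le\lambda\Big(1+\frac1{6(N-1)}\Big).$$
Therefore
$$Nq^*\le N\mu+\lambda\Gamma+\frac{\lambda N\mu}{12}\le\lambda(N\mu+\Gamma).\qquad∎$$

### Proof of Theorem 5.3

To *run a list* means to query its members in order and repeat the first hit.

**The constant $1/2$.** Take $g=q^*/2$. The matrix $(x_{it})$ is a mixture of partial matchings. By (2), one of these has $\sum(R_th_i-d_i)\ge Ng$. Delete its negative terms and move the others to earlier steps to close the gaps. This gives a list whose terms $e_t=R_th_{i_t}-d_{i_t}$ are nonnegative and sum to at least $Ng$.

Run this list, and let $Q$ be the probability of no hit. Each member is reached with probability at least $Q$, and leftover queries earn at least zero. The expected total is therefore at least $Ng+Q\sum_te_t-QNg\ge Ng$.

**The constant $\gamma=1-1/e$.**

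*Step 1: choosing the threshold.* Put
$$x_i=\sum_tx_{it},\qquad y_i=\frac1N\sum_tx_{it}R_t\le x_i,\qquad \beta=\frac1N\sum_ix_i(1-p_i).$$
The quantity $\sum_iy_ip_i+\beta$ is continuous in $g$. It is at least $1$ at $g=0$ and at most $1$ for large $g$. Choose $g$ so that
$$\sum_iy_ip_i+\beta=1. \tag{4}$$
Let $b$ be the largest value of $\mathbb E[S_i\mid S_i<g]$ over indices with $p_i<1$, or $0$ if there are none. Define
$$w_i=\mathbb E[S_i-b;S_i\ge g]\ge0,\qquad c_i=\mathbb E[b-S_i;S_i<g]\in[0,b].$$
By (4), inequality (2) becomes
$$Nq^*\le\Big(Nb-\sum_ix_ic_i\Big)+N\sum_iy_iw_i. \tag{5}$$
The term in parentheses is nonnegative, since $\sum_ix_i\le N$.

Run a list $\Lambda=(i_1,i_2,\dots)$ of length at most $N$. If there is no hit, repeat a hypothesis attaining $b$. The expected total is at least
$$Nb-\sum_{i\in\Lambda}c_i+H(\Lambda),\qquad H(\Lambda)=\sum_jR_jw_{i_j}\prod_{l<j}(1-p_{i_l}).$$
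By (5), it suffices to construct a random list with
$$\Pr(i\in\Lambda)=y_i,\qquad \mathbb EH(\Lambda)\ge\gamma N\sum_iy_iw_i. \tag{6}$$

*Step 2: accounting for elapsed time.* We have $1\le\sum_iy_i\le(N+1)/2$. Let $K=\lceil\sum_iy_i\rceil$ and $r=K-1\le N/2$. Put $\theta=1-(1-r/N)^{1/r}$, with $\theta=0$ if $r=0$. By convexity,
$$R_j\ge N(1-\theta)^{j-1}\qquad(1\le j\le K). \tag{7}$$
Define
$$\pi_i=p_i+(1-p_i)\theta,\qquad Y=\sum_iy_i(1-p_i),\qquad \xi=\sum_iy_i\pi_i=1-\beta+\theta Y.$$
We claim that $\xi\le1$ if $r\le1$, and $\xi\le1+1/(2r)$ otherwise. The first case follows from $\theta\le1/N$ and $Y\le N\beta$.

For $r\ge2$, put $\eta=1/N$ and $a=1-\beta/2\ge1/2$. The weights $\sum_ix_{it}(1-p_i)$ are at most $1$ and sum to $N\beta$. Moving them to the earliest steps shows that
$$Y\le N\beta(a+\eta/2).$$
Also $r<\sum_iy_i=1-\beta+Y$. This forces $Y>1$, hence $\beta\ge\eta$, and it gives
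$$1-r/N>a^2-\eta a+\beta^2/4\ge(a-\eta/2)^2.$$
Let $u=-\ln(1-r/N)/r$. Since the logarithmic mean dominates the geometric mean,
$$\frac1\theta=\frac1{1-e^{-u}}\ge\frac1u+\frac12\ge\sqrt{N(N-r)}+\frac12\ge Na.$$
Thus $\theta Y\le\beta+\beta\eta/(2a)\le\beta+\eta$. As $\eta\le1/(2r)$, the claim follows.

We next check that
$$1-(1-v/K)^K\ge\gamma v\qquad(0\le v\le\xi). \tag{8}$$
By concavity, it suffices to check $v=1$ when $r\le1$, which is immediate, and $v=1+\delta$ with $\delta=1/(2r)$ otherwise. For $r=2,3$, the left side divided by $v$ exceeds $0.64>\gamma$. For $r\ge4$,
$$(1-v/K)^K\le e^{-v-v^2/(2K)}\le e^{-1-2\delta}.$$
Then (8) follows from $1-e^{-2\delta}\ge2\delta-2\delta^2\ge(e-1)\delta$.

*Step 3: constructing the list.* The vector $y$ lies in the polytope
$$\Big\{z\in[0,1]^n:\ \sum_iz_i\le K,\ \sum_iz_i\pi_i\le\xi\Big\}.$$
Choose a random vertex $z$ with mean $y$. A vertex has at most two fractional coordinates. If it has two, both constraints are tight, so those coordinates sum to $1$.

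Include every $i$ with $z_i=1$. Also include at most one fractional index, choosing $i$ with probability $z_i$. The list has at most $K$ members and has the required marginals. Sort it by decreasing $\nu_i=w_i/\pi_i$, with $0/0=0$.

Let $B_i$ be independent Bernoulli$(\pi_i)$ variables. By (7),
$$H(\Lambda)\ge N\sum_j\nu_{i_j}\pi_{i_j}\prod_{l<j}(1-\pi_{i_l})=N\,\mathbb E\Big[\max_{i\in\Lambda}\nu_iB_i\Bigm|\Lambda\Big],$$
where an empty maximum is zero. Given $z$, the event that this maximum exceeds $x\ge0$ is a union of at most $K$ independent events. Their probabilities sum to $v_x=\sum_{\nu_i>x}z_i\pi_i\le\xi$. By the AM–GM inequality and (8), the union has probability at least $\gamma v_x$. Integrating over $x$ and averaging over $z$ proves (6). ∎

### Proof of Theorem 5.4

**The guarantee.** Assume $N\ge2$ and write $h(x)=\mathbb E(X-x)_+$. For $t<N$, let $b_t$ solve $b_t-\mu=(N-t-1)h(b_t)$, and put $b_N=0$.

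Stopping after $t$ new queries is at least as good as making exactly one more precisely when the best value seen is at least $b_t$. The $b_t$ are nonincreasing, so this condition persists once it holds. In this *monotone case* of finite-horizon stopping, it is optimal to stop as soon as the condition holds (Chow et al., 1971).

For $g=(b_1+\mu)/2$, we have $(N-1)h(g)\ge2(g-\mu)$. Since $d=g-\mu+h(g)$, implication (3) gives $b_1\le2q^*$.

*The rule in quantiles.* Write $X_t=v(U_t)$, with $v$ nonincreasing and the $U_t$ independent and uniform on $[0,1]$. Put $a_t=\Pr(X\ge b_t)$. The optimal rule stops when $\min_{j\le t}U_j\le a_t$ and repeats the minimizer. Let $L=\mathbb E\sigma$ and
$$D(u)=\sum_t\mathbb E\big[(N-\sigma)\mathbf 1\{\text{the }t\text{-th new hypothesis is selected}\}\mid U_t=u\big],$$
with $D=0$ beyond $1$. Then $Nq^*=\mu L+\int Dv$.

Lowering the selected quantile keeps it selected and cannot delay stopping. Hence $D$ is nonincreasing. It is constant on $[0,a_1]$, and $D(0)\le NL$. Moreover,
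$$\int_u^\infty D\le N\min(1,e^{1-Lu}). \tag{9}$$
To see this for $0<u<1$, let $t$ be the first index with $a_t>u$. The selected quantile can exceed $u$ only if $U_1,\dots,U_t$ all do, which has probability at most $e^{-ut}$. Also, $\sigma$ is at most the larger of $t$ and the first index with $U_j\le u$. So $L\le t+1/u$, which gives (9).

*Simulating the rule.* Each grade corresponds to an interval $I$ of quantiles. On seeing a grade, draw a substitute quantile uniformly from $I$, and run the optimal rule on the substitutes. These are again independent and uniform. If $\bar v_I$ is the mean of $v$ on $I$, the loss in expected total is
$$\sum_I\int_ID\,(v-\bar v_I).$$
Write $\operatorname{osc}$ for supremum minus infimum on the interior of $I$. Each term is at most $\frac14|I|\operatorname{osc}D\operatorname{osc}v$, by Cauchy–Schwarz. It is also at most $\operatorname{osc}v\int_ID$.

*Choosing the grades.* Let $K=\lfloor(m+1)/3\rfloor\ge m/4$. Use the grade $[b_1,\infty)$ and divide $[0,b_1)$ into $K$ equal intervals. Put $u_j=j/((K-j)L)$ for $0\le j<K$. Whenever $0<u_j<1$ and $v(u_j)<b_1$, split off $\{v(u_j)\}$ as a grade. This uses at most $3K-1\le m$ grades.

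The top grade and the singletons lose nothing. Every other grade has $\operatorname{osc}v\le b_1/K$, and its quantile interval lies in some $[u_j,u_{j+1}]$ or beyond $u_{K-1}$. Note that $u_{j+1}-u_j\le2(1+Lu_j)^2/(KL)$. For grades of the first kind, integration by parts and (9) give
$$\begin{aligned}\sum_I|I|\operatorname{osc}D&\le\frac2{KL}\int(1+Lu)^2\,(-dD)\\&\le\frac2{KL}\Big[D(0)+2L\int(1+Lu)D\Big]\le\frac{14N}K.\end{aligned}$$
Beyond $u_{K-1}$, the integral of $D$ is at most $Ne^{2-K}\le eN/K$. Therefore
$$q^*-q_m\le\frac{(3.5+e)\,b_1}{K^2}\le\frac{200\,q^*}{m^2}.$$

**The exponent.** Take $N=3$ and uniform values, and let $J=[1/2,11/20]$. It suffices to consider deterministic algorithms. After a first value $x\in J$, the best continuation earns $1+x^2/2$ if the second query is new, and $2x$ if it is a repeat. The difference exceeds $1/20$.

Consider a grade meeting $J$ in an interval of length $\ell$. If the algorithm repeats after seeing this grade, it loses at least $\ell/20\ge\ell^3/6$. Otherwise, with probability $\ell^2$, both of the first two values lie in this interval. On that event the third query is fixed, and its mean is at most the interval's midpoint. The mean of the larger value exceeds the midpoint by $\ell/6$, so the loss is again at least $\ell^3/6$.

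These events are disjoint for different grades. By convexity,
$$3(q^*-q_m)\ge\frac{20^{-3}}{6m^2}.\qquad∎$$

### Proof of Theorem 5.5

Conditioned on the sorted vector, the prior is shuffled. Let $Q$ be the optimal exact-feedback score of this component, and let $\mu=k/n$. Then $q^*\le\mathbb EQ$ and $q_2\ge\mu$. Also $\mu\le Q\le N\mu$, because each queried value is at most the sum of the first $\min(n,N)$ values in a random order.

Theorem 5.1 with $g=4x/5$ gives $q_2\ge\frac45x\Pr(Q\ge x)$. Hence
$$q^*\le\mu+\int_\mu^{N\mu}\Pr(Q\ge x)\,dx\le\big(1+\tfrac54\ln N\big)q_2.$$

For the converse, take $n=4^L$ and $N=2n$. For $1\le i\le L$, let $\mathbf s^{(i)}$ have:

- $n4^{-l}$ entries equal to $2^l$, for each $1\le l<i$;
- $2n4^{-i}$ entries equal to $2^i$;
- zeros elsewhere.

Each of these vectors has total $n$. Choose $I\in\{1,\dots,L\}$ with $\Pr(I\ge l)=2^{1-l}$, and shuffle $\mathbf s^{(I)}$. Querying every hypothesis and then repeating the best gives $q^*\ge\frac12\mathbb E2^I=(L+1)/2$.

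Every nontrivial target set has the form $T_{2^l}$ and is nonempty with probability $2^{1-l}$. Even if $I$ and the entire target set are revealed, a target has conditional mean at most $2^{l+1}$, and a non-target has conditional mean at most $1$. Thus $q_2\le5\le20q^*/\log_2N$. ∎

### Example: Sharpness in Theorems 5.1–5.3

Use the distribution of Section 6, whose mean tends to zero. If the upper of two grades has probability $p>0$, its conditional mean is at most $A/(Lp)+B+1/L$. Any query that does not repeat a known member of the upper grade has conditional mean $o(1)$.

*Theorems 5.1 and 5.2.* Take $n=N=L$ and fix $y\in(0,1)$. With exact feedback, stay at any exceptional value. Once $(1-y)N$ queries have passed, also accept the next moderate value. This gives
$$\liminf q^*\ge A(1-y^2)/2+By. \tag{10}$$
With two grades, every algorithm scores at most
$$o(1)+\Big(\frac A{Np}+B\Big)\frac1N\sum_{t=1}^N\big(1-(1-p)^t\big).$$
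Along any subsequence with $Np\to a\in[0,\infty]$, this tends to
$$\frac{A+Ba}{W(a)},\qquad W(a)=\frac{a^2}{a-1+e^{-a}},$$
read as $A/2$ at $a=0$ and as $B$ at $a=\infty$.

Without perturbation, only $a=0$ and $a=\infty$ can occur. Taking $A=2$, $B=1$, and $y=1/2$ gives $\limsup q_2/q^*\le4/5$.

For shuffled priors, fix a large square $N=L$, use vectors with these exact value frequencies, and let $n\to\infty$. The law of the first $N$ new values converges in total variation to the i.i.d. law. The same constant follows.

With perturbation, let $a_*$ attain the minimum defining $\rho$. The function $W$ is convex, being the limit of the functions $N^2/w(a/N)$ from the proof of Theorem 5.2. Let $A+Ba$ be its tangent at $a_*$. Both coefficients are positive because $W'>0$ and $(W/a)'<0$. Then $\limsup q_2\le1$. Choosing $y=(\sqrt{1+a_*^2}-1)/a_*$ makes the right side of (10) equal to $yW(a_*)/a_*=1/\rho$.

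*Theorem 5.3.* Take $n=L$ and $N=L^2$. Querying every hypothesis first gives $\liminf q^*\ge A+B$. With two grades, every algorithm scores at most
$$o(1)+\Big(\frac A{np}+B\Big)\big(1-(1-p)^n\big).$$
When $np\to a$, this tends to $(A+Ba)(1-e^{-a})/a$.

Without perturbation, only the endpoint values $A$ and $B$ occur, so $A=B=1$ gives the ratio $1/2$. With perturbation, let $A+Ba$ be the tangent at $a=1$ to the convex function $a/(1-e^{-a})$. Then $A,B>0$, $\limsup q_2\le1$, and $A+B=1/(1-1/e)$. ∎
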